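# Metric Entropy and Minimax Risk of Sobolev Ellipsoids: Higher-Order Terms and a Domain Where They Stop

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far Allard's two-term expansions of the metric entropy and the minimax risk of the Sobolev ellipsoid can be continued. For bounded domains in $\mathbb R^d$ with smooth boundary, we identify a third term for the entropy when $d\ge5$, and a third and a fourth term for the risk when $d\ge7$. Each expansion holds up to its last term if and only if the domain satisfies Weyl's two-term conjecture. Our main result is an example showing that one cannot go further. In these dimensions, we construct a smooth strictly convex domain, arbitrarily close to the ball, on which the expansions hold but their remainders change sign infinitely often and come within a power of a logarithm of the last term. The example rests on a construction valid for every $d\ge3$: for a sequence $\omega\to\infty$, the domain has at least $\omega^{d-1}/(\ln\omega)^{12d^2}$ Dirichlet frequencies within $\omega^{-1/3}$ of $\omega$.

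## 1 Introduction

Metric entropy and minimax risk both assign a size to a compact set. The first counts the balls needed to cover it, and the second measures how well its elements can be recovered from noisy observations. For an ellipsoid in $\ell^2$ with semi-axes $\mu_l\to0$, Allard [1] expressed their asymptotics through the type-$\tau$ integrals
$$I_\tau(\varepsilon)=\int_\varepsilon^\infty \frac{M_\mu(u)}{u^\tau}\,du,\qquad M_\mu(u)=|\{l:\mu_l\ge u\}|.$$
He argued that these averages measure compactness more naturally than the counting function $M_\mu$.

The test case in [1] is the Sobolev ellipsoid of order $k$ on a bounded domain $\Omega\subset\mathbb R^d$. Its semi-axes are $\mu_l=(1+\lambda_l^k)^{-1/2}$, where the $\lambda_l$ are the Dirichlet eigenvalues of $\Omega$. A second term for $M_\mu$ is the subject of Weyl's conjecture, which Ivrii [12] proved for smooth domains whose periodic billiard trajectories have measure zero. Averaging removes this condition. Using Frank and Larson [9], and improving on [2], Allard obtained two terms for the entropy and for the risk on every Lipschitz domain of dimension $d\ge3$.

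This raises two questions. How many terms does averaging provide before the billiard matters again? And if both smoothness and the billiard condition are granted, can the expansions be continued indefinitely?

Section 2 answers the first question, and Section 3 answers the second in the negative. The table summarizes the results; its first two entries for the counting function are classical.

| Quantity | Terms valid on every smooth domain | Term equivalent to Weyl's conjecture | Term that does not exist on our example |
|---|---|---|---|
| Counting function, $d\ge3$ | one | second | third |
| Metric entropy, $d\ge5$ | two | third | fourth |
| Minimax risk, $d\ge7$ | three | fourth | fifth |

Section 4 presents the spectral construction behind the last column, which is the main work of the paper. Complete proofs are in the appendices.

**Notation and terminology.** Throughout, $k$ is a positive integer and $\mathcal E=\{x:\sum_l x_l^2/\mu_l^2\le1\}$ is the Sobolev ellipsoid. Its metric entropy $H(\varepsilon)$ is the natural logarithm of the least number of $\ell^2$-balls of radius $\varepsilon$ that cover it. Its minimax risk is
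$$R_\sigma=\inf_{\hat x}\sup_{x\in\mathcal E}\mathbb E\|\hat x(x+\sigma\xi)-x\|_2^2,$$
where $\xi$ has independent standard normal coordinates. The linear minimax risk is $R^L_\sigma$.

The numbers $s_l=\sqrt{\lambda_l}$ are the *frequencies* of $\Omega$, and $N(s)=|\{l:s_l\le s\}|$. Smooth means $C^\infty$, and strictly convex means that all principal curvatures are positive. The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. Symbols introduced in an appendix are local to it.

## 2 Higher-Order Terms and Weyl's Conjecture

Let $\Omega$ be bounded with smooth boundary. Write $\sum_l e^{-u\lambda_l}\sim\sum_{j\ge0}a_ju^{(j-d)/2}$ for the expansion of its heat trace as $u\to0$. The coefficients are local geometric invariants [5]. The first three are
$$a_0=\frac{|\Omega|}{(4\pi)^{d/2}},\qquad a_1=-\frac{|\partial\Omega|}{4(4\pi)^{(d-1)/2}},\qquad a_2=\frac1{3(4\pi)^{d/2}}\int_{\partial\Omega}\mathfrak h,$$
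where $\mathfrak h$ is the sum of the principal curvatures.

For $j<d$, put $A_j=a_j/\Gamma(1+\frac{d-j}2)$. Let $\tilde A_j=A_j$, with two exceptions when $k=1$: then $\tilde A_2=A_2-\frac d2A_0$ and $\tilde A_3=A_3-\frac{d-1}2A_1$. Set
$$V_j=\frac{2k^2\tilde A_j}{(d-j+k)(d-j+2k)},\qquad \kappa=\frac{dV_0}{2k},\qquad \Phi(\tau,y)=\tau^{-2k}+\frac1\kappa\sum_{j=0}^3V_jy^j\tau^{d-j}.$$
For small $y$, the function $\Phi(\cdot,y)$ is uniformly convex on $[1/2,2]$, with an analytic minimizer $\tau_*(y)=1+O(y)$. Define $K_1,\dots,K_4$ by
$$\Phi(\tau_*(y),y)=K_1+K_2y+K_3y^2+K_4y^3+O(y^4).$$
In particular,
$$K_1=\frac{d+2k}d,\qquad K_2=\frac{V_1}\kappa,\qquad K_3=\frac{V_2}\kappa-\frac{(d-1)^2K_2^2}{4k(d+2k)}.$$
The constants $\kappa,K_1,K_2$ agree with those of [1, Theorem 9].

We use two results of [1], specialized to the Sobolev ellipsoid. By [1, Theorem 2],
$$H(\varepsilon)=I_1(\varepsilon)+O\big(\varepsilon^{-d/(2k)}\ln\varepsilon^{-1}\big),\qquad I_1(\varepsilon)=\sum_l\ln_+(\mu_l/\varepsilon).\tag{1}$$
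By Pinsker's formula [14] and [1, Theorems 4 and 5],
$$R_\sigma=R_\sigma^L\Big(1+O\big(\sigma^{d/(d+2k)}\ln\sigma^{-1}\big)\Big),\qquad R^L_\sigma=\min_{\varepsilon>0}\{\sigma^2V(\varepsilon)+\varepsilon^2\}.\tag{2}$$
Here $V(\varepsilon)=\sum_l(1-\varepsilon/\mu_l)_+^2=2\varepsilon(I_2(\varepsilon)-\varepsilon I_3(\varepsilon))$, and the minimizer satisfies $\varepsilon_\sigma\sim(\kappa\sigma^2)^{k/(d+2k)}$.

We define three normalized remainders $r_0,r_1,r_2$ by
$$N(t)=A_0t^d+A_1t^{d-1}+r_0(t)\,t^{d-1},\tag{3}$$
$$H(\varepsilon)=\sum_{j=0}^2\frac{k\tilde A_j}{d-j}\,t^{d-j}+r_1(t)\,t^{d-2},\qquad t=\varepsilon^{-1/k},\tag{4}$$
$$R_\sigma=\sum_{j=0}^3K_{j+1}t^{-2k-j}+r_2(t)\,t^{-2k-3},\qquad t=(\kappa\sigma^2)^{-1/(d+2k)}.\tag{5}$$
Weyl's conjecture for $\Omega$ states that $r_0(t)\to0$ as $t\to\infty$.

**Theorem 1.** *Let $j\in\{1,2\}$, let $d\ge2j+3$, and let $\Omega\subset\mathbb R^d$ be a bounded domain with smooth boundary. Then $r_j(t)=O(1)$ as $t\to\infty$. Moreover, $r_j(t)\to0$ if and only if $\Omega$ satisfies Weyl's conjecture.*

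*Proof sketch.* Up to normalization and small errors, $r_1$ and $r_2$ are the first and second primitives of the oscillating part of $N$. Integration does not change the order of this part, because its Fourier transform vanishes near zero. The converse uses the monotonicity of $N$. The full proof is in Appendices A.1 and A.2. ∎

Thus averaging postpones the difficulty in Weyl's conjecture by exactly one order for the entropy, and by exactly two orders for the risk. The restrictions on $d$ make the errors in (1) and (2) smaller than the last terms of (4) and (5). We make no claim about $r_1$ and $r_2$ in lower dimensions.

The tools behind Theorem 1 are classical. Higher terms for Riesz means under a non-periodicity condition go back to Safarov [16]. A proof of Weyl's conjecture for smooth planar domains has recently been announced [23], but to our knowledge the conjecture is open in the dimensions considered here.

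## 3 A Domain on Which the Expansions Stop

The heat trace of a smooth domain has a complete expansion. One might therefore expect (4) and (5) to continue, or at least their remainders to gain a power of $t$, once the billiard condition holds. Our main result shows that neither need happen.

**Theorem 2.** *Let $d\ge3$. Every $C^\infty$-neighborhood of the unit ball of $\mathbb R^d$ contains a smooth strictly convex domain $\Omega$ with the following properties. Its periodic billiard trajectories have measure zero. For every $k\ge1$ and every $j\in\{0,1,2\}$ with $d\ge2j+3$, we have $r_j(t)\to0$, but*
$$\limsup_{t\to\infty}\,(\ln t)^{100d^2}r_j(t)=+\infty,\qquad\liminf_{t\to\infty}\,(\ln t)^{100d^2}r_j(t)=-\infty.\tag{6}$$

*Proof sketch.* A one-sided bound on $r_j$ implies a two-sided bound on $r_0$. Such a bound is incompatible with the eigenvalue clusters of Theorem 3 below. The full proof is in Appendix A.3. ∎

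On this domain, the remainders in (4) and (5) are not asymptotically equivalent to any function that is eventually of one sign. In particular, no further term $Ct^a(\ln t)^b$ can be added. The same domain works for all smoothness orders $k$.

For Lipschitz domains, Frank and Larson [8] showed that the little-$o$ remainder after the second term of the heat trace cannot be improved. Their obstruction is the roughness of the boundary. Ours is dynamical, and it does not appear in the expansion of the heat trace.

## 4 Eigenvalue Clusters Near the Ball

We say that $\Omega$ has a *cluster at* $\omega$ if
$$\big|\{l:|s_l-\omega|<\omega^{-1/3}\}\big|\ \ge\ \frac{\omega^{d-1}}{(\ln\omega)^{12d^2}}.$$
On a smooth domain, an interval of length one around $\omega$ contains $O(\omega^{d-1})$ frequencies. A cluster therefore has the largest possible size, up to a power of the logarithm.

**Theorem 3.** *Let $d\ge3$. Every $C^\infty$-neighborhood of the unit ball of $\mathbb R^d$ contains a smooth strictly convex domain whose periodic billiard trajectories have measure zero, and which has clusters at arbitrarily large $\omega$.*

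*Proof sketch.* We shape the boundary near two opposite poles so that the billiard map agrees to order $2n$, after a change of coordinates, with a rotation of finite order $Q\le2n^d$. We prove that this normal form is controlled on a ball whose radius is only polynomially small in $n$. All rays in a polynomially small region then close up, with an error much smaller than the wavelength $e^{-n}$. Gaussian beams along these rays have a common resonant frequency and force a cluster. Repeating the construction with increasing $n$ gives a single smooth domain. The full proof is in Appendix B. ∎

We have not optimized the powers of the logarithm.

We close with related work. Lazutkin and Terman [13] showed that no fixed power saving in the two-term Weyl law holds for all smooth convex planar domains. Eswarathasan, Polterovich and Toth [7] derived lower bounds from families of periodic trajectories, including on higher-dimensional balls; these bounds are smaller than $s^{d-1}$ by a power. Taylor [19] constructed closed manifolds whose remainder is $o(s^{d-1})$ without a power saving. Callis [6] constructed planar billiard orbits whose return maps agree with the identity to any given finite order. We know of no published smooth Euclidean domain of dimension $d\ge3$ without a power saving. The case $j=0$ of Theorem 2 shows that Ivrii's remainder is optimal in these dimensions, up to a power of the logarithm.

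Several ideas in the proof are borrowed. Formally linearizable billiards are due to Treschev [20, 21]. Choosing the mirror so that the averaged length is constant is a device used by Wang and Zhang [22], who proved Gevrey bounds in the plane. Gaussian beams are classical [15], the estimate in Appendix C.2 is that of Barnett and Hassell [4], and the passage through rational rotations follows Anosov and Katok [3]. We prove the versions that we need.

## References

[1] T. Allard, Metric entropy and minimax risk of ellipsoids with an application to Pinsker's theorem, arXiv:2510.22441.

[2] T. Allard and H. Bölcskei, Entropy of compact operators with applications to Landau–Pollak–Slepian theory and Sobolev spaces, *Appl. Comput. Harmon. Anal.* (2025), 101762.

[3] D. V. Anosov and A. B. Katok, New examples in smooth ergodic theory. Ergodic diffeomorphisms, *Trans. Moscow Math. Soc.* 23 (1970).

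[4] A. H. Barnett and A. Hassell, Boundary quasi-orthogonality and sharp inclusion bounds for large Dirichlet eigenvalues, *SIAM J. Numer. Anal.* 49 (2011).

[5] T. Branson and P. Gilkey, The asymptotics of the Laplacian on a manifold with boundary, *Comm. Partial Differential Equations* 15 (1990).

[6] K. Callis, Absolutely periodic billiard orbits of arbitrarily high order, arXiv preprint (2022).

[7] S. Eswarathasan, I. Polterovich and J. A. Toth, Smooth billiards with a large Weyl remainder, arXiv:1304.6440.

[8] R. L. Frank and S. Larson, On the error in the two-term Weyl formula for the Dirichlet Laplacian, *J. Math. Phys.* 61 (2020).

[9] R. L. Frank and S. Larson, Riesz means asymptotics for Dirichlet and Neumann Laplacians on Lipschitz domains, *Invent. Math.* (2025).

[10] L. Hörmander, *The Analysis of Linear Partial Differential Operators III*, Springer, 1985.

[11] L. Hörmander, *The Analysis of Linear Partial Differential Operators IV*, Springer, 1985.

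[12] V. Ivrii, Second term of the spectral asymptotic expansion of the Laplace–Beltrami operator on manifolds with boundary, *Funct. Anal. Appl.* 14 (1980).

[13] V. F. Lazutkin and D. Ya. Terman, On the estimate of the remainder term in a formula of H. Weyl, *Funct. Anal. Appl.* 15 (1981).

[14] M. S. Pinsker, Optimal filtering of square-integrable signals in Gaussian noise, *Probl. Inf. Transm.* 16 (1980).

[15] J. Ralston, On the construction of quasimodes associated with stable periodic orbits, *Comm. Math. Phys.* 51 (1976).

[16] Yu. Safarov, Riesz means of the distribution function of the eigenvalues of an elliptic operator, *J. Soviet Math.* 49 (1990).

[17] Yu. Safarov and D. Vassiliev, *The Asymptotic Distribution of Eigenvalues of Partial Differential Operators*, AMS, 1997.

[18] R. Seeley, An estimate near the boundary for the spectral function of the Laplace operator, *Amer. J. Math.* 102 (1980).

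[19] M. Taylor, Manifolds whose Weyl spectral asymptotics have small but not tiny remainders, *J. Spectr. Theory* (2024).

[20] D. Treschev, Billiard map and rigid rotation, *Physica D* 255 (2013).

[21] D. Treschev, A locally integrable multi-dimensional billiard system, *Discrete Contin. Dyn. Syst.* 37 (2017).

[22] Q. Wang and K. Zhang, Gevrey regularity for the formally linearizable billiard of Treschev, arXiv:2211.03182.

[23] *Ivrii's conjecture and the two-term Weyl law in the plane*, arXiv:2612.30032.

## A Proofs of Theorems 1 and 2

### A.1 The Oscillating Part of the Spectrum

We use three classical facts about bounded domains with smooth boundary.

- **(F1)** $N(s)=A_0s^d+O(s^{d-1})$; see [18] and [10, Section 17.5].
- **(F2)** Let $\phi$ be a real even Schwartz function whose Fourier transform equals $1$ near zero and has sufficiently small support. Then $\phi*dN$ has a complete asymptotic expansion in the powers $s^{d-1},s^{d-2},\dots$ as $s\to+\infty$; see [12] and [11, Section 29.3].
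- **(F3)** If the periodic billiard trajectories have measure zero, then $r_0(t)\to0$; see [12].

Put $\bar N=\phi*N$ and $E_0=N-\bar N$. The Fourier transform of $E_0$ vanishes on an open interval containing zero. Hence $E_0$ contributes $O(u^J)$, for every $J$, to the heat trace $\int 2use^{-us^2}N(s)\,ds$. This identifies the coefficients in (F2) and gives, for $s\ge0$,
$$\bar N(s)=\sum_{j<d}A_js^{d-j}+O(\ln(2+s)),\qquad\bar N'(s)=O\big((1+s)^{d-1}\big).\tag{7}$$

Choose a real Schwartz function $\phi_1$ of integral one whose Fourier transform is supported in the interval just mentioned. The function $\Theta(s)=\mathbf 1_{s\ge0}-\int_{-\infty}^s\phi_1$ is bounded and rapidly decreasing. Define
$$E_{j+1}=\Theta*E_j,\qquad e_j(s)=s^{1-d}E_j(s).$$
Since $\phi_1*E_j=0$, we have $E_{j+1}'=E_j$. By (F1) and (7), $|E_j(s)|\le C_j(1+|s|)^{d-1}$. Thus each $e_j$ is bounded on $[1,\infty)$, and is Lipschitz there if $j\ge1$. By dominated convergence,
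$$e_0(s)\to0\quad\Longrightarrow\quad e_j(s)\to0\ \text{ for all }j.\tag{8}$$

Conversely, $N$ is non-decreasing and $\bar N'=O(s^{d-1})$. Lemma 8 in Appendix C therefore gives, for large $s$,
$$|e_0(s)|\le C\Big(h+h^{-j}\sup_{|u-s|\le3}|e_j(u)|\Big),\qquad0<h\le1,\quad1\le j\le3.\tag{9}$$

**Lemma 4.** *Let $t_*=t\,\tau_*(1/t)$. As $t\to\infty$,*
$$r_0(t)=e_0(t)+O(t^{-1/3}),\qquad r_1(t)=k\,e_1(t)+O(t^{-1/3}),\qquad r_2(t)=\frac{2k^2}\kappa e_2(t_*)+O(t^{-1/3}),$$
*for $d\ge3$, $d\ge5$ and $d\ge7$, respectively.*

*Proof.* The first relation follows from (7). For the others, put $b(s)=(1+s^{2k})^{1/2}$ and $\varepsilon=u^{-k}$. Define $S$ by $\varepsilon b(S)=1$, so that $S=u+O(1/u)$. Then
$$I_1(\varepsilon)=\int_0^SN\psi_1\,ds,\qquad V(\varepsilon)=\int_0^SN\psi_2\,ds,$$
where $\psi_1=b'/b$ and $\psi_2=2\varepsilon b'(1-\varepsilon b)$. On $[0,S]$ we have $|\psi_i^{(j)}(s)|\le C_j(1+s)^{-1-j}$, uniformly in $\varepsilon$. At the endpoint,
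$$\psi_1(S)=k/S+O(S^{-3}),\qquad\psi_2(S)=0,\qquad\psi_2'(S)=-2\psi_1(S)^2.$$

Split $N=\bar N+E_0$. In the variable $v=b(s)^{1/k}$, relation (7) reads $\bar N=\sum_{j\le3}\tilde A_jv^{d-j}+O(v^{d-4})$, while
$$\psi_1\,ds=k\,\frac{dv}v,\qquad\psi_2\,ds=2k\Big(\frac vu\Big)^k\Big(1-\Big(\frac vu\Big)^k\Big)\frac{dv}v.$$
The integrals of $\bar N$ can now be computed term by term. Integrate $E_0\psi_1$ by parts twice and $E_0\psi_2$ three times. This yields
$$I_1(u^{-k})=\sum_{j=0}^2\frac{k\tilde A_j}{d-j}u^{d-j}+k\,u^{d-2}e_1(u)+O(u^{d-3}),$$
$$V(u^{-k})=\sum_{j=0}^3V_ju^{d-j}+2k^2u^{d-3}e_2(u)+O(u^{d-4}).$$
The error in (1) contributes $O(t^{2-d/2}\ln t)$ to $r_1$. This proves the second relation.

For the risk, let $t$ be as in (5) and write $\varepsilon=(t\tau)^{-k}$. The minimizing $\tau$ in (2) tends to $1$. Uniformly for $\tau\in[1/2,2]$,
$$t^{2k}\big(\sigma^2V(\varepsilon)+\varepsilon^2\big)=\Phi(\tau,1/t)+\frac{2k^2}\kappa t^{-3}\tau^{d-3}e_2(t\tau)+O(t^{-4}).$$
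By uniform convexity of $\Phi$, the minimizer is $\tau_*(1/t)+O(t^{-3/2})$. Since $e_2$ is bounded and Lipschitz, it follows that
$$t^{2k}R^L_\sigma=\Phi(\tau_*(1/t),1/t)+\frac{2k^2}\kappa t^{-3}e_2(t_*)+O(t^{-7/2}).$$
The error in (2) contributes $O(t^{3-d/2}\ln t)$ to $r_2$. This proves the third relation. ∎

The function $t_*=t+O(1)$ is continuous, so it takes all sufficiently large values.

### A.2 Proof of Theorem 1

Lemma 4 shows that $r_j$ is bounded, and that $r_j\to0$ exactly when $e_j\to0$. By (8), $e_0\to0$ implies $e_j\to0$. For the converse, let $s\to\infty$ and then $h\to0$ in (9). ∎

### A.3 Proof of Theorem 2

Take the domain of Theorem 3. By (F3) and Theorem 1, $r_j\to0$. At a cluster, (7) gives
$$E_0(\omega+\omega^{-1/3})-E_0(\omega-\omega^{-1/3})\ge\omega^{d-1}\big((\ln\omega)^{-12d^2}-C\omega^{-1/3}\big).$$
Hence
$$e_0(s)\ne o\big((\ln s)^{-12d^2}\big).\tag{10}$$

Put $\eta(s)=(\ln s)^{-100d^2}$ and suppose that one of the assertions in (6) fails. By Lemma 4, for one choice of sign, $\pm e_j(s)\le C\eta(s)$ for all large $s$. Apply Lemma 8 to $\mp E_{j+1}$ and its primitive $\mp E_{j+2}$, with $h=\eta(s)^{-1/2}$. This gives
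$$|e_{j+1}(s)|\le C\big(h\eta(s)+h^{-1}\big)\le C\eta(s)^{1/2}.$$
Now apply (9) with $j+1$ in place of $j$ and with $h=\eta(s)^{1/8}$. We obtain $e_0=O(\eta^{1/8})$, which contradicts (10). ∎

## B Proof of Theorem 3

Put $m=d-1$ and write points of $\mathbb R^d$ as $(x,z)\in\mathbb R^m\times\mathbb R$. Let $\mathcal G$ be the set of smooth functions $G$ on $\{|x|\le2\}$ such that
$$G(0)=1,\qquad\nabla G(0)=0,\qquad\|G-(1-|x|^2)\|_{C^3}<\delta_0.$$
We fix $\delta_0=\delta_0(d)$ so small that every domain
$$\Omega_G=\{(x,z):|x|<2,\ z^2<G(x)\},\qquad G\in\mathcal G,$$
is smooth, strictly convex, and lies between the centered balls of radii $0.9$ and $1.1$. Near the poles, its boundary consists of the two mirrors $z=\pm F(x)$, where $F=\sqrt G$.

We also fix a smooth cutoff $\chi$ on $\mathbb R^m$, equal to $1$ on $\{|x|\le1/4\}$ and supported in $\{|x|<1/2\}$.

### B.1 A Normal Form with Polynomial Bounds

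Write $F=1-f$. The segment from $(x,-F(x))$ to $(x',F(x'))$ has length
$$\ell(x,x')=\sqrt{|x-x'|^2+(F(x)+F(x'))^2}.$$
For $\theta\in(0,\pi)^m$, let $e^{\mathrm i\theta}$ act coordinatewise on $\mathbb C^m$. Given $q:\mathbb C^m\to\mathbb R^m$, put $q^\pm(w)=q(e^{\pm\mathrm i\theta}w)$ and
$$\mathcal R=\partial_2\ell(q^-,q)+\partial_1\ell(q,q^+)=\partial_1\ell(q,q^-)+\partial_1\ell(q,q^+).$$
The equation $\mathcal R=0$ is the law of reflection for three successive points $q^-,q,q^+$.

Call $\theta$ *$n$-nonresonant* if $\nu\cdot\theta\notin2\pi\mathbb Z$ for all $\nu\in\mathbb Z^m$ with $0<|\nu|_1\le2n$. For a power series in $(w,\bar w)$ or in $x$, let $\|\cdot\|_u$ be the sum of the absolute values of its coefficients, those of degree $j$ being weighted by $u^j$. For vectors we add the norms of the components. These norms are submultiplicative and invariant under $w\mapsto e^{\mathrm i\theta}w$.

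**Lemma 5.** *Let $\theta$ be $n$-nonresonant. There are a real polynomial $f=f_{\theta,n}$ of degree at most $2n$, even in each $x_i$, and an odd polynomial map $q:\mathbb C^m\to\mathbb R^m$ of degree at most $2n-1$ in $(w,\bar w)$, such that*
$$f=\tfrac12\sum_i\sin^2(\theta_i/2)x_i^2+O(|x|^4),\qquad q=w+\bar w+O(|w|^3),\qquad\mathcal R=O(|w|^{2n+1}).$$
*They have the following properties.*

1. *The homogeneous parts of $f$ do not depend on $n$ and are continuous in $\theta$.*
2. *If $Q\theta\in2\pi\mathbb Z^m$ for a positive integer $Q$, then, with $\rho=c_dQ^{-2}n^{-d}$ for a suitable $c_d\in(0,1/2)$,*
$$\|q-w-\bar w\|_\rho\le\rho,\qquad\|f\|_{2\rho}\le1,\qquad\|\mathcal R\|_\rho\le1.$$
3. *Let $\theta_i=\pi-\epsilon\vartheta_i$, where the $\vartheta_i>0$ are rationally independent. For fixed $n$ and small $\epsilon>0$, $\theta$ is $n$-nonresonant. As $\epsilon\to0$, $f_{\theta,n}$ tends to the Taylor polynomial of degree $2n$ of $f_*=1-\sqrt{1-|x|^2}$.*

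*Proof.* Write $q=q_1+h$ with $q_1=w+\bar w$. Write $f=f_2+g$, where $f_2$ is the stated quadratic part. Differentiating $\ell$ gives
$$\partial_1\ell(x,x')=\tfrac12(x-x')-\nabla f(x)+(x-x')\Theta_1+\nabla f(x)\Theta_2.$$
Here $\Theta_1,\Theta_2$ are fixed analytic functions of $(f(x)+f(x'),|x-x'|^2)$ that vanish at the origin. Therefore
$$\mathcal R=\mathcal Lh-2\nabla g(q_1)+\mathcal N,\qquad(\mathcal Lh)_i=\cos\theta_i\,h_i-\tfrac12(h_i^++h_i^-),\tag{11}$$
where $\mathcal N$ is the sum of $-2(\nabla g(q)-\nabla g(q_1))$ and the terms containing $\Theta_1,\Theta_2$.

In component $i$, the operator $\mathcal L$ multiplies $w^\alpha\bar w^{\alpha'}$ by
$$\cos\theta_i-\cos\big(\theta\cdot(\alpha-\alpha')\big).\tag{12}$$
Call this monomial *resonant* if $\alpha-\alpha'=\pm\mathbf e_i$, and let $\mathcal P$ be the projection onto resonant monomials. Up to degree $2n-1$, the factor (12) vanishes exactly on the resonant monomials.

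**Construction.** We proceed by degree. We keep $q$ real and odd with $q(\bar w)=q(w)$, and we keep $\mathcal Ph=0$. Then $\mathcal R$ is also real, odd and invariant under conjugation. The pair $(f_2,q_1)$ gives $\mathcal R=O(|w|^3)$.

Suppose that $\mathcal R=O(|w|^{2j-1})$, where $2\le j\le n$. Put $J_i=|w_i|^2$. By the symmetries, the resonant part of $\mathcal R_i$ of degree $2j-1$ has the form $(w_i+\bar w_i)p_i(J)$.

Let $\langle\cdot\rangle$ denote the average over the arguments of $w_1,\dots,w_m$, and put $W(J)=\langle\ell(q,q^+)\rangle$. The operator $\mathcal D_i=w_i\partial_{w_i}+\bar w_i\partial_{\bar w_i}$ commutes with rotations. Hence
$$2J_i\,\partial_{J_i}W=\langle\mathcal R\cdot\mathcal D_iq\rangle.$$
In degree $2j$ this says that $p_i=\partial_{J_i}W_j$, where $W_j$ is the part of $W$ of degree $j$ in $J$.

Adding $\sum_{|\alpha|=j}c_\alpha x^{2\alpha}$ to $f$ preserves $\mathcal R=O(|w|^{2j-1})$, and changes $W_j$ by
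$$-2\sum_{|\alpha|=j}c_\alpha\prod_i\binom{2\alpha_i}{\alpha_i}J^\alpha.$$
So there is a unique choice of the $c_\alpha$ for which $W_j=0$, or equivalently for which all $p_i$ vanish. The remaining terms of degree $2j-1$ are nonresonant. We remove them by adding to $h$ their image under $-\mathcal L^{-1}$, which preserves the symmetries. This completes the induction and proves item 1.

**Estimates.** Put
$$X(u)=u^{-1}\big(\|h\|_u+\|\nabla g\|_{2u}\big).$$
This function is continuous and is $O(u^2)$ at zero. Suppose that $X=X(u)\le1/n$ and that $u$ is smaller than a constant depending only on $d$. Each component of $q$ has norm at most $2u(1+X/2)$. For every polynomial $p(x)$ of degree at most $2n$, it follows that
$$\|p(q)\|_u\le e\|p\|_{2u},\qquad\|p(q)-p(q_1)\|_u\le2nX\|p\|_{2u}.$$
Moreover, $\|\nabla f\|_{2u}\le Cu$ and $\|f\|_{2u}\le Cu^2$. The terms containing $\Theta_1,\Theta_2$ therefore have norm at most $Cu^3$, and
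$$\|\mathcal N\|_u\le Cu(u^2+nX^2).\tag{13}$$

By (11), $2\mathcal P\nabla g(q_1)$ is the truncation of $\mathcal P\mathcal N$ to degree $2n-1$. The $i$-th component of $\nabla g$ is a combination of the monomials $x^{2\alpha+\mathbf e_i}$. The resonant part of $q_1^{2\alpha+\mathbf e_i}$ is $(w_i+\bar w_i)J^\alpha$ times a product of middle binomial coefficients. This product is at least $2^{2|\alpha|+1}(2n)^{-m}$, and different $\alpha$ give different monomials. Hence
$$\|\nabla g\|_{2u}\le(2n)^m\|\mathcal N\|_u.$$

Since $Q\theta\in2\pi\mathbb Z^m$, every nonzero factor (12) has modulus at least $2\sin^2(\pi/Q)\ge8/Q^2$. Thus (11) also gives
$$\|h\|_u\le Q^2\big(2\|\nabla g\|_{2u}+\|\mathcal N\|_u\big).$$
Combining these bounds with (13), we obtain
$$X\le\Lambda(u^2+X^2),\qquad\Lambda=C_dQ^2n^d.$$

Take $C_d$ large and put $\rho=1/(4\Lambda)$. If $X(u)=1/(2\Lambda)$ for some $u\le\rho$, the last inequality applies and gives $X\le2\Lambda u^2\le1/(8\Lambda)$, a contradiction. By continuity, $X(\rho)<1/(2\Lambda)$. Hence $\|h\|_\rho\le\rho$, $\|f\|_{2\rho}\le C\rho^2$ and $\|\mathcal R\|_\rho\le C\rho$. This proves item 2.

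**The limit towards the sphere.** Nonresonance for small $\epsilon$ follows from rational independence. We show by induction on the degree that the coefficients of $f-f_*$ are $O(\epsilon^2)$ and those of $q$ are $O(1)$. This holds for $(f_2,q_1)$.

For $f=f_*$ we have $\partial_1\ell(x,-x)=0$. If $q$ is odd, then $q^\pm(w)=-q(e^{\mp\mathrm i\epsilon\vartheta}w)$. So for $f=f_*$ and any fixed odd $q$, the residual $\mathcal R$ is even in $\epsilon$ and vanishes at $\epsilon=0$.

At step $j$, provisionally give $f$ the same part of degree $2j$ as $f_*$. By the preceding observation and the induction hypothesis, the part of $\mathcal R$ of degree $2j-1$ is $O(\epsilon^2)$. The correction to $f$ that removes its resonant part is therefore $O(\epsilon^2)$. On nonresonant monomials of odd degree, (12) equals $\cos(\epsilon\vartheta\cdot(\alpha-\alpha'))-\cos(\epsilon\vartheta_i)$, whose modulus is of order $\epsilon^2$. The correction to $q$ is therefore $O(1)$. This proves item 3. ∎

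### B.2 From the Normal Form to a Cluster

**Lemma 6.** *Let $\mathcal K\subset(0,\pi)^m$ be compact, and let $n$ be sufficiently large in terms of $d$ and $\mathcal K$. Let $Q\le2n^d$ be prime, and let $\theta\in\mathcal K$ be $n$-nonresonant with $Q\theta\in2\pi\mathbb Z^m$. Suppose that $G\in\mathcal G$ equals $(1-f_{\theta,n})^2$ on $\{|x|\le\rho^2\}$, with $\rho$ as in Lemma 5. Then $\Omega_G$ has a cluster at some $\omega\in[e^n,e^n+\pi]$.*

*Proof.* All constants in this proof depend only on $d$ and $\mathcal K$. Put $r=\rho^2/12$, so that $r\ge cn^{-6d}$.

**Step 1: the rays close up.** For small $(y,\xi)\in\mathbb R^{2m}$, consider the line $x=y+z\xi/\zeta$, where $\zeta=\zeta(\xi)=\sqrt{1-|\xi|^2}$. It meets the mirror $z=\pm F(x)$ at a point with horizontal coordinate $x^\pm$. We have, defining $p^\pm$ by the second equation,
$$y=x^\pm\mp F(x^\pm)\,\xi/\zeta,\qquad p^\pm=\xi\pm\zeta\nabla F(x^\pm).\tag{14}$$
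The maps $\pi_\pm(y,\xi)=(x^\pm,p^\pm)$ are symplectic, with generating functions $x\cdot\xi\pm F(x)\zeta(\xi)$. They and their inverses are bounded in $C^2$ on a fixed neighborhood of zero.

Let $\beta=\pi_+\circ\pi_-^{-1}$. This is the billiard map, after the two mirrors are identified by symmetry. Differentiating $\ell$ shows that
$$\beta\big(x,-\partial_1\ell(x,x')\big)=\big(x',\partial_2\ell(x,x')\big).\tag{15}$$

For $|w|\le4r$, put $\Psi(w)=(q,-\partial_1\ell(q,q^+))$. By Lemma 5, on this ball $|q|\le\rho^2$ and $\Psi$ is bounded in $C^2$. Its linear part is
$$w\mapsto\big(2\operatorname{Re}w_i,\,-\sin\theta_i\operatorname{Im}w_i\big)_i,$$
which has bounded inverse. For large $n$, $\Psi$ is thus a diffeomorphism onto its image, and its inverse is bounded in $C^2$. By (15),
$$\beta(\Psi(w))=\Psi(e^{\mathrm i\theta}w)+\big(0,\mathcal R(e^{\mathrm i\theta}w)\big).$$

Lemma 5 gives $|\mathcal R|+|D\mathcal R|\le Cn\rho^{2n-1}=O(e^{-4n})$ on this ball. So $\Psi^{-1}\beta\Psi$ differs from the rotation $e^{\mathrm i\theta}$ by $O(e^{-4n})$ in $C^1(\{|w|\le3r\})$. The rotation is an isometry and $Q\le2n^d$. Iterating, we find that the points $Z_j(w)=(x_j,p_j)=\beta^j(\Psi(w))$ satisfy
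$$Z_j(w)=\Psi(e^{\mathrm ij\theta}w)+O(e^{-3n})\quad\text{in }C^1(\{|w|\le2r\}),\qquad0\le j\le Q.$$
This has four consequences.

- **(a)** The matrices $D\beta^j(Z_0)$ are bounded. Moreover, $Z_Q=Z_0+O(e^{-3n})$ and $D\beta^Q(Z_0)=I+O(e^{-3n})$.
- **(b)** The maps $w\mapsto Z_j(w)$ are uniformly bi-Lipschitz.
- **(c)** If $r\le|w|\le2r$, the points $Z_0,\dots,Z_{Q-1}$ are $cr/Q$-separated. Indeed, $Q$ is prime, so every $e^{\mathrm i\theta_i}$ is a primitive $Q$-th root of unity.
- **(d)** The length $L(w)=\sum_{j<Q}\ell(x_j,x_{j+1})$ equals $2Q+O(e^{-3n})$. Indeed, $L(0)=2Q$, and (15) gives $dL=p_Q\cdot dx_Q-p_0\cdot dx_0$.

**Step 2: one beam.** Let $\omega\in[e^n,e^n+\pi]$. For $a\in L^2(\{|\eta|<1/2\})$, put
$$u_a(x,z)=\Big(\frac\omega{2\pi}\Big)^{m/2}\int a(\eta)\,e^{\mathrm i\omega(x\cdot\eta+z\zeta(\eta))}\,d\eta.$$
Then $(\Delta+\omega^2)u_a=0$, and $\|u_a(\cdot,z)\|_2=\|a\|_2$ for every $z$.

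Let $B$ range over a fixed compact set of complex symmetric matrices with positive definite imaginary part. To $B$ and a line with small parameters $(y,\xi)$, we associate
$$a(\eta)=\omega^{m/4}\chi(\eta)\exp\Big(\mathrm i\omega\big[-y\cdot(\eta-\xi)+\tfrac12B(\eta-\xi)\cdot(\eta-\xi)\big]\Big).$$
Gaussian integration shows that any two such amplitudes satisfy
$$\|a\|_2\asymp1,\qquad|\langle a,a'\rangle|\le Ce^{-c\omega(|y-y'|^2+|\xi-\xi'|^2)}.\tag{16}$$
The cutoff contributes $O(e^{-c\omega})$, which is absorbed in this bound.

Put $M=-\zeta''(\xi)$, $B_z=B-zM$ and $Y=x-y-z\xi/\zeta$. Substitute $\eta=\xi+\tau/\sqrt\omega$ and expand $\zeta$ to second order. The function of $\tau$ that multiplies $e^{\mathrm i\sqrt\omega\,Y\cdot\tau}$ differs from $e^{\mathrm iB_z\tau\cdot\tau/2}$ by $O(\omega^{-1/2})$ in every Schwartz seminorm. Hence, for $|z|\le2$ and every $J$,
$$u_a=\omega^{m/4}e^{\mathrm i\omega(x\cdot\xi+z\zeta)}\Big[\det(-\mathrm iB_z)^{-1/2}e^{-\frac{\mathrm i\omega}2B_z^{-1}Y\cdot Y}+O_J\big(\omega^{-1/2}(1+\sqrt\omega|Y|)^{-J}\big)\Big].\tag{17}$$
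The square root is the usual continuous branch on symmetric matrices with positive definite real part. In particular, $u_a$ decays faster than any power of $\omega$ where $|x|\ge1/4$ and $|z|\le2$, both uniformly and in $L^2$.

For $Z=(x_0,p)$, write
$$g_{Z,\Gamma}(x)=\omega^{m/4}\exp\Big(\mathrm i\omega\big[p\cdot(x-x_0)+\tfrac12\Gamma(x-x_0)\cdot(x-x_0)\big]\Big).$$
Put $B_\pm=B\mp F(x^\pm)M$ and $T_\pm=I\mp\zeta^{-1}\xi\,\nabla F(x^\pm)^{\mathsf T}$. On the mirror $z=\pm F(x)$, with $v=x-x^\pm$, we have $Y=T_\pm v+O(|v|^2)$ and $|Y|\asymp|v|$. Expanding (17) at $x^\pm$ gives
$$u_a(x,\pm F(x))=\alpha^\pm g_{\pi_\pm(y,\xi),\Gamma^\pm}(x)+O(\omega^{-1/2})\quad\text{in }L^2(\{|x|\le1/4\}),\tag{18}$$
where
$$\alpha^\pm=e^{\mathrm i\omega(x^\pm\cdot\xi\pm F(x^\pm)\zeta)}\det(-\mathrm iB_\pm)^{-1/2},\qquad\Gamma^\pm=-T_\pm^{\mathsf T}B_\pm^{-1}T_\pm\pm\zeta F''(x^\pm).$$
Indeed, $F$ is bounded in $C^3$, so the error made in this expansion is at most $C\omega^{m/4}(|v|+\omega|v|^3)e^{-c\omega|v|^2}$.

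Differentiating (14) along the complex plane $\{\delta y=-B\,\delta\xi\}$ gives
$$T_\pm\,\delta x^\pm=-B_\pm\,\delta\xi,\qquad\delta p^\pm=T_\pm^{\mathsf T}\delta\xi\pm\zeta F''\delta x^\pm=\Gamma^\pm\delta x^\pm.\tag{19}$$
Thus $D\pi_\pm$ maps this plane onto the graph of $\Gamma^\pm$. Finally, a direct computation from (14) gives
$$\zeta\det T_\pm=\zeta\mp\xi\cdot\nabla F(x^\pm)=\nu(x^\pm,p^\pm),\tag{20}$$
where the function
$$\nu(x,p)=\sqrt{(1+|\nabla F(x)|^2)(1-|p|^2)+(p\cdot\nabla F(x))^2}$$
is the same for both signs.

**Step 3: a closed chain of beams.** Fix $|w|\le2r$ and define complex $m\times m$ matrices by
$$\binom{X_j}{P_j}=D\beta^j(Z_0)\binom{I}{\mathrm iI}.$$
They are bounded by (a). Symplecticity gives $X_j^{\mathsf T}P_j=P_j^{\mathsf T}X_j$ and $X_j^*P_j-P_j^*X_j=2\mathrm iI$. Hence both blocks have bounded inverses, and $\Gamma_j=P_jX_j^{-1}$ is symmetric with imaginary part $(X_jX_j^*)^{-1}$.

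The same identities hold after applying $D\pi_-^{-1}(Z_j)$. This map therefore sends the graph of $\Gamma_j$ to a plane $\{\delta y=-B_j\delta\xi\}$, where $B_j$ lies in a fixed compact set of the kind used in Step 2.

Let $a_{j,w}$ be the amplitude associated with $B_j$ and the line $\pi_-^{-1}(Z_j)$, and put $g_j=g_{Z_j,\Gamma_j}$. By (18) and (19), its beam has traces $\alpha_j^-g_j$ on the lower mirror and $\alpha_j^+g_{j+1}$ on the upper mirror, up to $O(\omega^{-1/2})$. Also $|\alpha_j^\pm|\asymp1$. By (19) and (20),
$$\frac{\alpha_j^+}{\alpha_j^-}=e^{\mathrm i\omega\ell(x_j,x_{j+1})}\gamma_j,\qquad\gamma_j^2=\frac{\nu(Z_j)\det X_j}{\nu(Z_{j+1})\det X_{j+1}},\tag{21}$$
where $\gamma_j$ is continuous in $w$ and independent of $\omega$.

Put $b_0=1$ and $b_{j+1}=-b_j\alpha_j^+/\alpha_j^-$. Products of the $\gamma_j^2$ telescope, so $|b_j|\asymp1$. By (a), $(\gamma_0\cdots\gamma_{Q-1})^2=1+O(e^{-3n})$. The ball $\{|w|\le2r\}$ is connected, so
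$$\gamma_0\cdots\gamma_{Q-1}=\gamma_*+O(e^{-3n})$$
with a sign $\gamma_*\in\{\pm1\}$ that does not depend on $w$.

We now choose $\omega\in[e^n,e^n+\pi]$ such that $(-1)^Q\gamma_*e^{2\mathrm iQ\omega}=1$. By (a) and (d), for all $|w|\le2r$ simultaneously,
$$b_Q=1+O(e^{-2n}),\qquad\|g_Q-g_0\|_2=O(e^{-2n}).$$
Define
$$a_w=\sum_{j<Q}\frac{b_j}{\alpha_j^-}\,a_{j,w},\qquad U_w(x,z)=u_{a_w}(x,z)+u_{a_w}(x,-z).$$
On either mirror, the main terms of $U_w$ add up to
$$\sum_{j<Q}(b_jg_j-b_{j+1}g_{j+1})=g_0-b_Qg_Q.$$
On the rest of the boundary, (17) applies with $|x|\ge1/4$. Consequently,
$$\|U_w\|_{L^2(\partial\Omega_G)}\le CQ\omega^{-1/2}.\tag{22}$$

**Step 4: counting.** Let $r\le|w|\le2r$. By (c) and (16), the amplitudes $a_{j,w}$ are almost orthogonal, so $\|a_w\|_2^2\ge cQ$. Plancherel's theorem gives
$$\int_{|z|\le1/4}\int_{\mathbb R^m}|U_w|^2=\int|a_w(\eta)|^2\int_{-1/4}^{1/4}4\cos^2(\omega z\zeta(\eta))\,dz\,d\eta\ \ge\ cQ.$$
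The part with $|x|\ge1/4$ is negligible by (17), and the rest of the slab lies in $\Omega_G$. So $\|U_w\|^2_{L^2(\Omega_G)}\ge cQ$.

Let $\varphi_l$ be orthonormal Dirichlet eigenfunctions, and put $\mathcal C=\{l:|s_l-\omega|<\omega^{-1/3}\}$. By (22) and Lemma 9, the indices outside $\mathcal C$ carry at most $CQ^2\omega^{-1/3}=o(1)$ of the squared norm of $U_w$. Hence
$$\sum_{l\in\mathcal C}|\langle U_w,\varphi_l\rangle|^2\ge cQ.\tag{23}$$

The linear map $a\mapsto u_a(x,z)+u_a(x,-z)$ has norm at most $4$ into $L^2(\Omega_G)$. Thus $\langle U_w,\varphi_l\rangle=\langle a_w,\tilde\varphi_l\rangle$, where $\tilde\varphi_l$ does not depend on $w$ and $\|\tilde\varphi_l\|_2\le4$. By (b) and (16),
$$|\langle a_{j,w},a_{j,w'}\rangle|\le Ce^{-c\omega|w-w'|^2}.$$
Schur's test for this kernel on $\mathbb R^{2m}$ gives $\int|\langle a_{j,w},\tilde\varphi_l\rangle|^2dw\le C\omega^{-m}$ for each $j$. By Cauchy–Schwarz,
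$$\int_{r\le|w|\le2r}|\langle U_w,\varphi_l\rangle|^2\,dw\le CQ^2\omega^{-m}.$$
Integrating (23) over the same annulus, we conclude that
$$|\mathcal C|\ge\frac{c\,r^{2m}\omega^m}Q\ge c\,n^{-12d^2+11d}\,\omega^{d-1}.$$
Since $\ln\omega\ge n$, this is a cluster when $n$ is large. ∎

### B.3 Passing to a Single Domain

Say that $G\in\mathcal G$ has *order $n$* if $G=(1-f_{\theta,n})^2+O(|x|^{2n+1})$ for some $n$-nonresonant $\theta$.

Having a cluster at a given $\omega$ is an open condition on $G$. Indeed, for any $\delta>0$, a function $G'$ uniformly close enough to $G$ satisfies $(1-\delta)\Omega_G\subset\Omega_{G'}\subset(1+\delta)\Omega_G$. By domain monotonicity, each frequency depends continuously on $G$.

**Lemma 7.** *Let $G_0\in\mathcal G$ have order $n_0\ge3$, and let $\delta>0$. For all large $n$, there is a polynomial $G\in\mathcal G$ of order $n$ with $\|G-G_0\|_{C^{n_0}}<\delta$ such that $\Omega_G$ has a cluster at some $\omega\ge e^n$.*

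*Proof.* Let $\theta^0$ be a vector associated with $G_0$. For $\theta$ near $\theta^0$, let $T_\theta$ be the Taylor polynomial of degree $2n_0$ of $(1-f_{\theta,n_0})^2$. It is continuous in $\theta$. Choose a closed ball $\mathcal K\subset(0,\pi)^m$ about $\theta^0$ on which $\|T_\theta-T_{\theta^0}\|_{C^{n_0}}<\delta/2$.

Take a prime $Q\in[n^d,2n^d]$. The ball $\mathcal K$ contains at least $c_{\mathcal K}Q^m$ points of $(2\pi/Q)\mathbb Z^m$. Each $\nu$ with $0<|\nu|_1\le2n$ is nonzero modulo $Q$, so it is a resonance for at most $Q^{m-1}$ of these points. In total, at most $(4n+1)^mQ^{m-1}=O(Q^m/n)$ points are excluded. For large $n$ we can therefore choose an $n$-nonresonant $\theta$ among them.

Let $\rho$ be as in Lemma 5. Put $\tilde G=(1-f_{\theta,n})^2$ and
$$G=G_0+(T_\theta-T_{\theta^0})+\chi\Big(\frac x{4\rho^2}\Big)\big[(\tilde G-T_\theta)-(G_0-T_{\theta^0})\big].$$
Then $G=\tilde G$ on $\{|x|\le\rho^2\}$.

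Both differences in the square brackets are $O(|x|^{2n_0+1})$, and $\|\tilde G\|_{2\rho}\le4$. On $\{|x|\le2\rho^2\}$, their derivatives of order $i\le n_0$ are therefore $O(\rho^{2n_0+1-2i})$, with constants independent of $n$. Each derivative of the cutoff costs a factor $O(\rho^{-2})$. So the last term of $G$ has $C^{n_0}$-norm $O(\rho)$.

Thus $\|G-G_0\|_{C^{n_0}}<\delta$ for large $n$. We may assume that $\delta$ is small enough to force $G\in\mathcal G$. Lemma 6 then provides a cluster. Finally, approximate $G$ in $C^{2n}$ by a polynomial, and correct the Taylor polynomial of degree $2n$ of the approximation so that it equals that of $G$. A sufficiently close approximation retains all the required properties. ∎

**Periodic trajectories.** Let $\Pi_j(G)\subset\mathbb R^d\times S^{d-1}$ consist of the points and directions on closed billiard trajectories in $\Omega_G$ that have at most $j$ segments, each of length at least $1/j$. This set is compact. If $G_i\to G$ in $C^1$, any limit of such trajectories for $G_i$ is such a trajectory for $G$. By outer regularity of the measure, $|\Pi_j(G)|<1/j$ is therefore an open condition on $G$.

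If $G$ is a polynomial, then $|\Pi_j(G)|=0$. We recall the argument from [17]. The billiard map is real analytic on the connected manifold of inward unit vectors at the boundary. Hence each iterate is either the identity or has a null set of fixed points. It is not the identity, because a fixed number of successive chords, sufficiently close to tangency, all point in nearly the same direction and cannot close up.

**Conclusion.** Fix $n_0\ge3$ and $\delta>0$. It suffices to find a suitable $G$ with $\|G-(1-|x|^2)\|_{C^{n_0}}<\delta$. By item 3 of Lemma 5, we can choose $\theta$ so that $G_0=T_\theta$ lies in $\mathcal G$ and is within $\delta/2$ of $1-|x|^2$ in $C^{n_0}$. This function has order $n_0$. Put $\eta_0=\delta/8$.

Given $G_{j-1}$ of order $n_{j-1}$ and $\eta_{j-1}>0$, Lemma 7 provides a polynomial $G_j$ of order $n_j>n_{j-1}$, with a cluster at some $\omega_j\ge e^{n_j}$, such that
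$$\|G_j-G_{j-1}\|_{C^{n_{j-1}}}<\eta_{j-1}.$$
Choose $\eta_j\in(0,\eta_{j-1}/2]$ so small that every smooth $G$ with $G(0)=1$, $\nabla G(0)=0$ and $\|G-G_j\|_{C^3}\le2\eta_j$ belongs to $\mathcal G$, has a cluster at $\omega_j$, and satisfies $|\Pi_j(G)|<1/j$.

The sequence $G_j$ converges in $C^\infty$. Its limit $G$ satisfies $\|G-G_0\|_{C^{n_0}}\le\delta/4$ and $\|G-G_j\|_{C^3}\le2\eta_j$ for all $j$. Thus $\Omega_G$ is smooth and strictly convex, lies in the prescribed neighborhood of the ball, and has a cluster at every $\omega_j$. The sets $\Pi_j(G)$ increase with $j$ and have measure less than $1/j$, so all of them are null. Their union contains every periodic trajectory. This proves Theorem 3. ∎
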